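# Thresholded Search Bandit: The Optimal Trade-off between Regret and Memory in Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear contextual bandits admit regret that is logarithmic in the dimension $d$, but the known algorithms store the past contexts or at least one real number per feature. We determine, up to constant factors, the minimax regret of algorithms that keep only $b$ bits between rounds. For $s_0$-sparse parameters and contexts with i.i.d. Gaussian or uniform entries, it is
$$\Theta\Big(s_0\log d+s_0\log T+\frac{s_0d}{b}\log T\Big)$$
under a margin condition, and $\Theta\big(\sqrt{s_0T(\log d+(d/b)\log T)}\big)$ without one. These rates hold once $b$ is a large enough multiple of $s_0\log(dT)$ and the horizon is polynomially longer than the initial learning phase. With sublinear memory, the costs of the dimension and of the horizon therefore multiply. We show that a minimum signal condition separates them again. We also obtain the minimax rate of memory-bounded sparse linear regression for these designs, including all logarithms. The upper bounds are attained by one efficient greedy algorithm that does not know $s_0$. The lower bounds rest on a sharp, dimension-free inequality: a $b$-bit state retains at most $(2+o(1))b/\log_2m$ coordinates' worth of a sum of $m$ Gaussian vectors.

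## 1. Introduction

In a linear contextual bandit, a learner repeatedly sees $K$ feature vectors in $\mathbb R^d$ and picks one. The reward is a noisy inner product of that vector with an unknown parameter $\theta$. When $\theta$ has only $s_0\ll d$ non-zero entries, the dimension can almost disappear from the regret. Ariu, Abe and Proutière (2022) gave this idea a particularly strong form. For fixed sparsity, and under margin and minimum signal conditions, their Thresholded Lasso bandit has a regret bound of order $\log d+\log T$, up to a factor $\log\log d$. The learner pays once to find the relevant features, and then performs as if it had been told them.

That algorithm refits the Lasso on the full $t\times d$ design in round $t$, and its motivating application has $d=2^{24}$. Yet the vector it learns can be written down, to the precision that matters, in $O(s_0\log(dT))$ bits. We ask how much of the gap between these two sizes is necessary, and whether the dimension is still paid for only once when memory is scarce. Our contributions are the following.

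**(i) Estimation with Bounded Memory.** We bound how much of a sum of independent vectors can survive in a $b$-bit state (Lemma 5.6). The bound does not involve the dimension, and its leading constant is sharp. We deduce that the minimax squared error of sparse regression from a stream of $T$ samples is of order $(s_0/T)(\log d+(d/b)\log T)$. For the designs considered here, this closes the gap between the upper and lower bounds of Steinhardt and Duchi (2015).

**(ii) Regret Guarantees.** We determine the minimax regret with and without the margin condition (Table 1). Under the margin condition, the formula has three consequences within its range of validity.

- If $T$ is at least a fixed power of $d$, then $\Theta(d)$ bits are necessary and sufficient for the unrestricted rate $s_0(\log d+\log T)$.
- For such $T$ and $b\le d$, regret times memory is of order $s_0d\log T$. At the smallest memory we consider, the regret is at least of order $d$.
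- If the non-zero entries of $\theta$ are at least $\gamma$ in size, the factor $\log T$ in the memory term becomes $\log\min\{T,\gamma^{-2}\}$. The minimum signal condition thus makes the cost of the dimension independent of the horizon.

**(iii) An Efficient Algorithm.** Thresholded Search bandit attains all the upper bounds. It always plays greedily, and it is not given $s_0$, $T$ or the signal strength.

**Table 1.** Bounds in terms of $s_0$, $d$, $T$ and $b$. Models and assumptions differ between papers. The first row omits factors in $\log s_0$ and $\log\log d$.

| Paper | Problem | Memory | Bound |
|---|---|---|---|
| Ariu et al. (2022) | Margin, minimum signal | Unrestricted | $O(s_0^2\log d+s_0\log T)$ |
| Liu and Song (2025) | Margin | Unrestricted | $s_0\log(dT)$, tight up to $\log s_0$ |
| Steinhardt and Duchi (2015) | Regression, samples for accuracy $\varepsilon$ | About $b$ bits | $\Omega(s_0d/(b\varepsilon))$ and $\tilde O(s_0d/(b\varepsilon^2))$ |
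| Theorem 5.1 | Margin, signal at least $\gamma\ge0$ | $b$ bits | $\Theta(s_0\log(dT)+\frac{s_0d}b\log\min\{T,\gamma^{-2}\})$ |
| Theorem 5.2 | No margin | $b$ bits | $\Theta(\sqrt{s_0T(\log d+\frac db\log T)})$ |
| Theorem 5.3 | Regression, squared error | $b$ bits | $\Theta(\frac{s_0}T(\log d+\frac db\log T))$ |

## 2. Related Work

Bastani and Bayati (2020) obtained polylogarithmic regret in high dimension by combining the Lasso with forced sampling. Oh et al. (2021) showed that greedy selection suffices under symmetry assumptions, and Ariu et al. (2022) added thresholding. Lee et al. (2025) weakened the assumptions on the contexts. Lower bounds with unrestricted memory appear in Li et al. (2021) and Ren and Zhou (2024). For arm-specific parameters, Liu and Song (2025) showed that the rate $s_0(\log d+\log T)$ needs no minimum signal, up to a factor $\log s_0$. We use the same accounting idea: a weak coordinate is charged only until it becomes detectable. None of these papers constrains memory.

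The closest work on memory is that of Steinhardt and Duchi (2015), who identified the factor $d/b$ in sparse regression. Related bounds are due to Shamir (2014) and Braverman et al. (2016). These arguments limit the information passed on about each sample, so they also apply to communication constraints. Under such constraints, the optimal rate for interactive sparse mean estimation has no extra logarithm in the $d/b$ term (Acharya et al., 2022).

Our extra logarithm comes from having to overwrite the state. Braverman, Garg and Woodruff (2020) proved that approximating the majority of $m$ coin flips needs $\Omega(\log m)$ bits, with extensions to several coins; see also Braverman et al. (2024). Our proof of Lemma 5.6 uses their device of measuring the information about an input conditionally on the state just before it. The new points are the dimension-free form, which lets the algorithm spread its bits over any number of coordinates, and the sharp constant. The lemma is a streaming counterpart of the Fisher information bound of Barnes et al. (2020).

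The algorithm combines known components. It uses the signed hashing of Charikar et al. (2002) and an adaptive search in each bucket, as in Indyk et al. (2011). The search is compressive binary search (Davenport and Arias-Castro, 2012; Malloy and Nowak, 2014). The outer loop is iterative hard thresholding (Blumensath and Davies, 2009; Jain et al., 2014; Ndaoud, 2020). Aghazadeh et al. (2018) used sketched gradients for feature selection.

## 3. Model and Assumptions

### 3.1 Model and Notation

In round $t$, the learner sees $\mathcal A_t=(A_{t,1},\dots,A_{t,K})$, drawn i.i.d. from $p_A$, with $K\ge2$. It selects one of these vectors, denoted $A_t$, and observes $r_t=\langle A_t,\theta\rangle+\varepsilon_t$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the contexts. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\max_k\langle A_{t,k}-A_t,\theta\rangle .$$

A **$b$-bit algorithm** has a state $M_t\in\{0,1\}^b$. The arm $A_t$ is a function of $(M_{t-1},\mathcal A_t)$, and $M_t$ is a function of $(M_{t-1},\mathcal A_t,r_t)$. Our lower bounds allow these functions to be arbitrary, and to depend on $t$, on all problem parameters except $\theta$, and on a free random seed. Our algorithm stores its clock and seeds within its $b$ bits.

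**Notation.** The norm $\|\cdot\|$ is Euclidean, and $e_j$ is the $j$-th basis vector. The support of $\theta$ is $S(\theta)$, and $\theta_{\min}=\min_{j\in S(\theta)}|\theta_j|$. The vector $x_B$ agrees with $x$ on $B$ and vanishes elsewhere. Logarithms are natural unless a base is shown. We write
$$\Lambda=d/b,\qquad D(n)=\log d+\Lambda\log n .$$
Let $A(u)$ be the arm maximizing $\langle A_k,u\rangle$, with ties broken uniformly, and set
$$\Sigma_u=\mathbb E[A(u)A(u)^\top],\qquad \Delta(\theta,u)=\mathbb E\langle A(\theta)-A(u),\theta\rangle .$$
Positive constants $c,C$ may change from line to line. They may depend on $\sigma$, $K$ and the constants introduced below, but never on $s_0,d,b,T$ or $\gamma$.

### 3.2 Assumptions

**Assumption 3.1 (Sparsity and tails).** We have $\|\theta\|_0\le s_0$ and $\|\theta\|\le1$. For every $k$ and every unit vector $v$, the variable $\langle A_k,v\rangle$ has sub-Gaussian norm at most $s_A$.

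**Assumption 3.2 (Diversity of the greedy arm).** There are $0<\alpha\le\beta$ with $\alpha I\preceq\Sigma_u\preceq\beta I$ for all $u$.

The upper bound follows from Assumption 3.1. The lower bound follows from relaxed symmetry and balanced covariance when the average Gram matrix has eigenvalues bounded below (Oh et al., 2021). It is stronger than the compatibility condition.

**Assumption 3.3 (Margin condition).** For all $u$, $\Delta(\theta,u)\le C_{\rm m}\|u-\theta\|^2$.

This is the Euclidean form of the margin condition. For bounded features, the usual bound on the probability of a small gap gives the same inequality in the $\ell_1$ norm.

We call the contexts **regular** if their $Kd$ entries are i.i.d. from a fixed sub-Gaussian, log-concave law with mean 0 and variance 1. Gaussian and uniform entries are examples. Our lower bounds hold for every regular distribution, even when the learner knows it.

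**Lemma 3.4.** *Regular contexts satisfy the tail condition of Assumption 3.1 and Assumption 3.2. For unit vectors $u,v$,*
$$c\|u-v\|^2\le\Delta(v,u)\le C\|u-v\|^2 .$$
*Assumption 3.3 holds whenever $\|\theta\|=1$.*

## 4. Algorithm

The algorithm works in epochs and plays greedily for a fixed estimate $\hat\theta$ during each one. The vectors
$$X_t=(r_t-\langle A_t,\hat\theta\rangle)A_t$$
are then i.i.d. within the epoch, with mean $g=\Sigma_{\hat\theta}(\theta-\hat\theta)$. There may be no room to average all their coordinates. The algorithm therefore hashes the coordinates into $w$ buckets, and looks for one large coordinate of $g$ in each bucket by bisection.

**Parameters.** Let $p=\lceil\log_2d\rceil$ and $\rho=\alpha/(8\beta)$, and let $C_0$ be a large absolute constant. Let $n_0$ be the least integer $n\ge\max\{2/\rho,\log d\}$ with $n\ge4C_0\Lambda\log n$. Set $n_{\ell+1}=\lfloor(1+\rho)n_\ell\rfloor$. In an epoch with parameter $n$:

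- $w=2^q$ is the largest power of two not exceeding $\min\{2^p,\ b/(C_0\log n)\}$;
- $N=2^{p-q}$ is the bucket size;
- $\bar s=\lfloor b/(C_0\log(dn))\rfloor$ is the largest support that will be stored.

These choices give
$$N\le\max\{1,4C_0\Lambda\log n\}\le n. \tag{1}$$

**Hashing.** Identify $[d]$ with a subset of $\{0,1\}^p$, viewed also as the field with $2^p$ elements. Draw a uniform invertible affine map $h$ of this field. Independently draw a uniform $y\in\{0,1\}^p$, and put $\xi_j=(-1)^{y\cdot j}$, where $y\cdot j$ is the inner product modulo 2. For a bit string $\pi$, let $B_\pi$ be the set of $j\in[d]$ such that $h(j)$ begins with $\pi$.

**Counters.** Before a number $x$ enters an average, it is clipped to $[-n^2,n^2]$ and rounded toward zero to a multiple of $1/n$. Denote the result by $[x]$.

> **Algorithm 1: Thresholded Search Bandit**
>
> **Input:** $b,\alpha,\beta,\lambda_0$. Set $\hat\theta=0$.
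>
> For $\ell=0,1,\dots$, put $n=n_\ell$ and play $A_t\in\arg\max_{A\in\mathcal A_t}\langle A,\hat\theta\rangle$ for $5n$ rounds. During these rounds:
>
> 1. Draw $h$ and $\xi$. Start one search from each string $\pi$ of length $q$.
> 2. For $i=1,\dots,p-q$, use $\lceil n2^{-i/2}\rceil$ new rounds. Each search averages $\langle\xi_{B_{\pi0}},X_t\rangle$ and $\langle\xi_{B_{\pi1}},X_t\rangle$. It appends to $\pi$ the bit whose average is larger in absolute value.
> 3. Let $\mathcal C$ be the union of $S(\hat\theta)$ and the final sets $B_\pi$. For $j\in\mathcal C$, let $\hat g_j$ be the average of $X_{t,j}$ over $n$ new rounds.
> 4. At the end of the epoch, form $\tilde\theta=\hat\theta+\hat g_{\mathcal C}/\beta$. Set to zero its entries of size below $\lambda=\lambda_0\sqrt{(\log d)/n}$.
> 5. Keep the $\bar s$ entries of largest size, project onto the unit ball, and round toward zero to multiples of $1/(dn)$. This is the new $\hat\theta$.

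By (1), Step 2 takes at most $2.5n+\log_2n\le4n$ rounds, so the steps fit in the epoch. Each round needs $Kd\,\mathrm{polylog}(dT)$ operations.

Each search stores at most $\log_2n$ appended bits and two counters of $O(\log n)$ bits. Each non-zero entry of $\hat\theta$, with its index and counter, takes $O(\log(dn))$ bits, and so do the hash and the clock. The total is at most $b$ when $C_0$ is large and $\bar s\ge1$.

## 5. Performance Guarantees

In the upper bounds, $d,T\ge2$, and we assume
$$\lambda_0\ge c_1,\qquad b\ge c_2\,s_0\log(dT) \tag{2}$$
for sufficiently large constants $c_1,c_2$. The input $\lambda_0$ is treated as a constant.

For the lower bounds, fix any $\epsilon\in(0,1)$. We assume $d\ge d_0$ for a large constant $d_0$, and $2\le s_0\le\sqrt d$. We call a horizon $n$ **long** if
$$s_0(\log d+\Lambda)\le n^{1-\epsilon}.$$
This asks that the rates below be polynomially better than the trivial ones. The lower bounds do not require (2).

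### 5.1 With the Margin Condition

**Theorem 5.1.**

*(i) (Upper bound.) Under Assumptions 3.1–3.3 and (2), Algorithm 1 uses $b$ bits up to round $T$, and*
$$R(T)\le Cs_0\Big(\log d+\log T+\frac db\log\min\Big\{T,\frac{2+d/b}{\theta_{\min}^2}\Big\}\Big).$$

*(ii) (Lower bound.) Let the contexts be regular. Let $\gamma\ge0$, and suppose that $T_\gamma=\min\{T,\gamma^{-2}\}$ is long. For every $b$-bit algorithm, there is an $s_0$-sparse unit vector $\theta$ with $\theta_{\min}\ge\gamma$ such that*
$$R(T)\ge cs_0\Big(\log d+\log T+\frac db\log T_\gamma\Big).$$

The two bounds match, because $d/b\le T_\gamma$ when $T_\gamma$ is long. The choice $\gamma=0$ imposes no signal condition and gives $T_\gamma=T$.

### 5.2 Without the Margin Condition

For regular contexts, the margin constant deteriorates as $\|\theta\|\to0$. Dropping the margin condition amounts to allowing the whole unit ball.

**Theorem 5.2.**

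*(i) (Upper bound.) Under Assumptions 3.1–3.2 and (2), Algorithm 1 satisfies*
$$R(T)\le C\sqrt{s_0T\Big(\log d+\frac db\log T\Big)} .$$

*(ii) (Lower bound.) Let the contexts be regular and $T$ be long. For every $b$-bit algorithm, there is an $s_0$-sparse $\theta$ with $\|\theta\|\le1$ for which the reverse inequality holds, with $c$ in place of $C$.*

### 5.3 Sparse Regression

With $K=1$, the model is linear regression from a stream of $T$ samples. The estimator $\hat\theta$ is any function of $M_T$.

**Theorem 5.3.** *Let the design be regular, let $T$ be long, and assume (2). The minimax risk of $b$-bit algorithms is*
$$\inf\ \sup_{\|\theta\|_0\le s_0,\ \|\theta\|\le1}\mathbb E\|\hat\theta-\theta\|^2=\Theta\Big(\frac{s_0}T\Big(\log d+\frac db\log T\Big)\Big).$$

### 5.4 Sketch of the Proof of Theorems

We state the lemmas here. Appendix B derives the theorems from them, and Appendix C proves them. In the first two lemmas, we fix an epoch that starts by round $T$ and condition on the past.

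**(1) Finding Large Coordinates.** Bisection halves both the noise variance and the interference from other coordinates at each stage. The failure probabilities therefore form a geometric series, and no logarithm is lost.

**Lemma 5.4.** *Under Assumption 3.1, every $j\in[d]$ satisfies*
$$g_j^2\,\mathbb P(j\notin\mathcal C)\le C\Big(\frac Nn+\frac{\|g\|^2}w\Big).$$
*If $N=1$, then $\mathcal C=[d]$.*

**(2) Progress in One Epoch.** The error contracts, up to the error of a known-support estimator and the mass of the coordinates that are still too weak to detect.

**Lemma 5.5.** *Under Assumptions 3.1–3.2 and (2), there is a constant $C_1$ with the following property. Let $W=\{j:\ n\theta_j^2\le C_1D(n)\}$, and let $\hat\theta^+$ be the next estimate. Then*
$$\mathbb E\|\hat\theta^+-\theta\|^2\le(1-2\rho)\|\hat\theta-\theta\|^2+C\Big(\|\theta_W\|^2+\frac{s_0}n\Big).$$

**(3) What a State Retains of a Sum.** Call a random vector $Z$ *$\nu$-sub-Gaussian* if $\mathbb Ee^{\langle x,Z\rangle}\le e^{\nu\|x\|^2/2}$ for all $x$. The next lemma is the main step of the lower bounds.

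**Lemma 5.6.** *Let $O_1,\dots,O_m$ be independent. Let $Z_t$ be a $\nu_t$-sub-Gaussian function of $O_t$, in any finite dimension, with $\nu_t>0$. Let $M_0$ be constant, and let $M_t=f_t(M_{t-1},O_t)$ take at most $e^B$ values, where $B>0$. Then, for all $y>1$ and $\kappa\in(0,1)$,*
$$\mathbb E\Big\|\mathbb E\Big[\sum_{t=1}^mZ_t\,\Big|\,M_m\Big]\Big\|^2\le\frac{2B\sum_t\nu_t}{(1-\kappa)\log y}+\frac{8By\max_t\nu_t}{\kappa^2}.$$

For standard Gaussian vectors, take $B=b\log2$, $y=m/\log^4m$ and $\kappa=1/\log m$. The bound becomes $(2+o(1))\,mb/\log_2m$, while storing one coordinate of the sum exactly would contribute $m$.

The constant 2 is sharp when $b/\log m\to\infty$ and the dimension is at least $b$. Indeed, a counter with mesh $1/\log m$ and range $\pm\sqrt m\log m$ uses $(\frac12+o(1))\log_2m$ bits. It tracks one coordinate with mean squared error $o(m)$.

**(4) One More Coordinate Is Hard to Notice.** We apply Lemma 5.6 to the score, on windows short enough for the likelihood ratio to be nearly linear. In the last three lemmas, the contexts are regular and the $b$-bit algorithm is deterministic. Lemmas 5.7 and 5.8 also hold for $K=1$.

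**Lemma 5.7.** *Let $0<\delta\le c$ and $m=\lfloor\delta^{-1/12}\rfloor$. Fix $\theta$ and $t\ge0$, and let $P_j$ be the law of $M_t$ under $\theta+\delta e_j$. There is a law $Q$ such that*
$$\frac1d\sum_{j\notin S(\theta)}\mathrm{TV}(P_j,Q)\le\sqrt x+4x,\qquad x=C(t+m)\Big(\frac{\delta^2}{\Lambda\log m}+e^{-cm^2}\Big).$$

**Lemma 5.8.** *There is a constant $c_3$ such that the following holds for $d\ge256$ and $2\le s_0\le\sqrt d$. Let $\theta=ae_1+\delta\sum_{j\in J}e_j$, where $a\ge0$ is fixed and $J$ is a uniform subset of $\{2,\dots,d\}$ of size $s_0-1$. Suppose that*
$$0<\delta\le c_3\log^{-12}(3+\Lambda),\qquad t\le c_3\,\delta^{-2}D(1/\delta).$$
*Then every function $\hat\theta$ of $M_t$ satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge(s_0-1)\delta^2/4$.*

**(5) From Regret to Estimation.** Any selection rule with small regret determines a good estimate, whether or not the rule is greedy.

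**Lemma 5.9.** *There is a unit vector $u_t$, a function of $M_{t-1}$, such that for every $\theta\ne0$ the expected regret of round $t$, given $M_{t-1}$, is at least*
$$c\,\big\|\,\|\theta\|u_t-\theta\,\big\|^2\big/\|\theta\| .$$

## 6. Conclusion

We determined how the regret of sparse linear contextual bandits depends on memory, with and without the margin condition. Up to constants, the best use of $b$ bits is to run about $b/\log T$ counters and to choose adaptively what they count. No other encoding improves the order of the regret.

Our constants depend on $K$ and $\sigma$, and the bounds are shown to match only for long horizons. The upper bounds also need a well-conditioned Gram matrix for the greedy arm. Finding the trade-off under the compatibility condition alone, or without any diversity of the greedy arm, remains open.

# Appendix

## A. Discussion on the Assumptions

We prove Lemma 3.4. The tail condition follows from the independence of the entries.

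We use one published fact (Kim and Samworth, 2016, Theorem 2). Every log-concave density $f$ on $\mathbb R^2$ with mean 0 and identity covariance satisfies
$$c\,\mathbf 1\{\|z\|\le c\}\le f(z)\le Ce^{-c\|z\|},$$
with absolute constants.

Project the $K$ arms onto a plane containing the unit vectors $u$ and $v$. Each projection is isotropic and log-concave. Their joint density on $\mathbb R^{2K}$ therefore lies between two radial functions of the form above, with constants depending only on $K$.

The quantity $\Delta(v,u)$ is the integral, against this density, of a non-negative function that is positively homogeneous of degree one. By polar coordinates, it is within constant factors of its value for standard Gaussian arms. That value is
$$\mu_K(1-\langle u,v\rangle)=\tfrac12\mu_K\|u-v\|^2,$$
where $\mu_K>0$ is the expected maximum of $K$ independent standard normals. The density lower bound also gives $v^\top\Sigma_uv\ge\mathbb E\min_k\langle A_k,v\rangle^2\ge c$ for every $u$.

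Finally, let $\|\theta\|=1$. For $u\ne0$, we have $\Delta(\theta,u)=\Delta(\theta,u/\|u\|)$ and $\big\|u/\|u\|-\theta\big\|\le2\|u-\theta\|$. For $u=0$, we have $\Delta(\theta,0)\le C=C\|u-\theta\|^2$. This gives Assumption 3.3. ∎

## B. Proof of Theorems

### B.1 Upper Bounds

Let $L$ be the last epoch that starts by round $T$, and let $\hat\theta_\ell$ be the estimate used in epoch $\ell$. The ratios $n_{\ell+1}/n_\ell$ lie in $[1+\rho/2,1+\rho]$. By the minimality of $n_0$,
$$n\le CD(n)\quad\text{for all integers } 2\le n\le n_0. \tag{3}$$
In particular, $\log n_0\le C\log d$. If $L\ge1$, then $n_L\le T$. So every epoch up to $L$ has $\log(dn)\le C\log(dT)$. By (2), $\bar s/s_0$ exceeds any prescribed constant once $c_2$ is large. The memory count of Section 4 therefore applies.

Suppose first that $L\ge1$. Then $cT\le n_L\le T$ and $L\le C\log T$. Put $x_\ell=n_\ell\,\mathbb E\|\hat\theta_\ell-\theta\|^2$, and let $W_\ell$ be the set of Lemma 5.5 for epoch $\ell$. Since $(1+\rho)(1-2\rho)\le1-\rho$, that lemma gives
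$$x_{\ell+1}\le(1-\rho)x_\ell+C\big(n_\ell\|\theta_{W_\ell}\|^2+s_0\big),\qquad x_0=n_0\|\theta\|^2. \tag{4}$$

**Theorem 5.1(i).** Write
$$D^*=\log d+\Lambda\log\min\{T,(2+\Lambda)/\theta_{\min}^2\}.$$
We claim that, for $j\in S(\theta)$ and $2\le n\le T$,
$$n\theta_j^2\le CD(n)\quad\Longrightarrow\quad n\theta_j^2\le C'D^*. \tag{5}$$
On one hand, $D(n)\le D(T)$. On the other hand, the hypothesis and the inequality $\log z\le z$ give
$$D(n)\le\log d+\Lambda\log\frac{CD(n)}{\theta_j^2}\le\log d+\Lambda\log\frac{C(2\Lambda+2)}{\theta_j^2}+\frac{D(n)}2 .$$
Together these show $D(n)\le CD^*$, which proves (5).

By Assumption 3.3, and then by summing (4),
$$R(T)\le5C_{\rm m}\sum_{\ell\le L}x_\ell\le C\Big(s_0L+\sum_{j\in S(\theta)}\theta_j^2\Big(n_0+\sum_{\ell<L:\ j\in W_\ell}n_\ell\Big)\Big).$$
The innermost sum is at most a constant times its last term, and (5) applies to that term. By (3), it also applies to $n_0$. Hence $R(T)\le Cs_0(\log T+D^*)$.

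**Theorem 5.2(i) and Theorem 5.3.** We have $n_\ell\|\theta_{W_\ell}\|^2\le C_1s_0D(T)$. Thus (3) and (4) give $x_\ell\le Cs_0D(T)$ for all $\ell\le L$. Taking $\ell=L$ proves the upper bound of Theorem 5.3.

Since $\langle A(\theta)-A(u),u\rangle\le0$, Assumption 3.2 gives
$$\Delta(\theta,u)\le\mathbb E\langle A(\theta)-A(u),\theta-u\rangle\le2\sqrt\beta\,\|u-\theta\| .$$
Therefore $R(T)\le C\sum_{\ell\le L}\sqrt{n_\ell x_\ell}\le C\sqrt{s_0TD(T)}$.

**The case $L=0$.** Put $n=\min\{T,n_0\}$. Then $T\le5n\le CD(n)$ by (3). With the margin condition, $R(T)\le5C_{\rm m}\sum_jn\theta_j^2\le Cs_0D^*$ by (5). Without it, $R(T)\le CT\le C\sqrt{TD(T)}$. The zero estimator has squared error at most $1\le CD(T)/T$. ∎

### B.2 Lower Bounds

Each bound is proved on average over a prior that does not depend on the algorithm. We may therefore fix the random seed and assume that the algorithm is deterministic.

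Let $n$ be long, and set $\delta^2=c_4D(n)/n$ for a small constant $c_4$. Then
$$s_0\delta^2\le c_4n^{-\epsilon}\log n\le(2c_4/\epsilon)\,n^{-\epsilon/2}.$$
For $c_4$ small enough, three facts follow.

- We have $s_0\delta^2\le1$.
- We have $\delta\le c_3\log^{-12}(3+\Lambda)$, because $\Lambda\le n$.
- We have $D(1/\delta)\ge(\epsilon/4)D(n)$, and hence $n\le c_3\delta^{-2}D(1/\delta)$.

Under the prior of Lemma 5.8, every function $\hat\theta$ of $M_t$ with $t\le n$ therefore satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\ge cs_0D(n)/n. \tag{6}$$
The norm $\|\theta\|$ is constant under this prior. So the vector $\|\theta\|u_t$ of Lemma 5.9 is a function of $M_{t-1}$, and (6) applies to it.

**Theorem 5.3 and Theorem 5.2(ii).** Take $n=T$ and $a=0$. Then (6) is the lower bound of Theorem 5.3. Here $\|\theta\|\le\sqrt{c_4s_0D(T)/T}$. By Lemma 5.9, each round has expected regret at least $c\sqrt{s_0D(T)/T}$, which proves Theorem 5.2(ii).

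**Theorem 5.1(ii).** Take $n=T_\gamma$ and $a=\sqrt{1-(s_0-1)\delta^2}$. Then $\|\theta\|=1$ and $a\ge\delta$. Also $\delta^2\ge c_4\gamma^2\log d\ge\gamma^2$ for $d\ge d_0$, so $\theta_{\min}\ge\gamma$. Applying Lemma 5.9 and (6) to the first $\lfloor T_\gamma\rfloor$ rounds gives average regret at least $cs_0D(T_\gamma)$.

For the term $s_0\log T$, use a second prior. Draw $\theta_2,\dots,\theta_{s_0}$ independently from the squared-cosine density on $[1/(4\sqrt{s_0}),1/(2\sqrt{s_0})]$, whose Fisher information is $Cs_0$. Choose $\theta_1>0$ so that $\|\theta\|=1$, and set the other entries to zero. Since $\gamma^{-2}\ge s_0\log d\ge16s_0$, we again have $\theta_{\min}\ge\gamma$.

Fix $j\in\{2,\dots,s_0\}$ and condition on the other sampled entries. We have $\|\partial\theta/\partial\theta_j\|^2\le2$. So $t$ rounds carry Fisher information at most $2Kt/\sigma^2$ about $\theta_j$, even if an independent noisy reward is revealed for every arm. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of these two informations. Summing over $j$ gives
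$$\mathbb E\|u_{t+1}-\theta\|^2\ge cs_0/(t+s_0).$$
By Lemma 5.9, the average regret is at least $cs_0\log(T/s_0)\ge c\epsilon s_0\log T$.

The worst-case regret is at least the larger of the two bounds, and hence at least half their sum. ∎

## C. Proof of Lemmas

### C.1 Proof of Lemma 5.4

The case $N=1$ is immediate, so assume $N>1$.

The selected arm is one of $K$ sub-Gaussian vectors, and $\|\theta-\hat\theta\|\le2$. Hence, for fixed $v$, the variable $\langle v,X_t\rangle$ is a product of two sub-Gaussian variables and has sub-exponential norm at most $C\|v\|$. The rounding satisfies
$$|[x]|\le|x|,\qquad|[x]-x|\le1/n+x^2/n^2 .$$
Consequently, if $\|v\|^2\le n$, then
$$\operatorname{Var}\big([\langle v,X_t\rangle]\big)\le C\|v\|^2,\qquad\big|\mathbb E\big([\langle v,X_t\rangle]\big)-\langle v,g\rangle\big|\le C/n. \tag{7}$$

For a string $\pi$ of length $q+i$, put $G_\pi=\langle\xi_{B_\pi},g\rangle$. Let $\hat G_\pi$ be the corresponding average over stage $i$, whether or not the algorithm computes it. The samples are independent of $(h,\xi)$, and $|B_\pi|\le N2^{-i}\le n$. By (7),
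$$\mathbb E\big[(\hat G_\pi-G_\pi)^2\mid h,\xi\big]\le\frac{CN2^{-i}}{n2^{-i/2}}+\frac C{n^2}\le\frac{CN}n2^{-i/2}.$$

Fix $j$ with $g_j\neq0$. Let $\pi_i$ be the prefix of $h(j)$ of length $q+i$, and let $\pi_i'$ be that prefix with its last bit flipped. The signs are pairwise uncorrelated and independent of $h$. For $j'\ne j$, the pair $(h(j),h(j'))$ is uniform over distinct pairs. Thus the two hashes share their first $q+i-1$ bits with probability at most $2^{1-i}/w$, and
$$\mathbb E(G_{\pi_i}-\xi_jg_j)^2+\mathbb EG_{\pi_i'}^2\le2^{1-i}\|g\|^2/w .$$

The search in the bucket of $j$ ends at $j$ provided that, at every stage,
$$|\hat G_{\pi_i}-\xi_jg_j|<|g_j|/2\quad\text{and}\quad|\hat G_{\pi_i'}|<|g_j|/2 .$$
Markov's inequality and a sum over $i$ finish the proof. ∎

### C.2 Proof of Lemma 5.5

Write $v=\theta-\hat\theta$ and $\tilde\theta=\theta+a+\zeta$, where
$$a=g_{\mathcal C}/\beta-v,\qquad\zeta=(\hat g-g)_{\mathcal C}/\beta .$$
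As noted in Appendix B.1, $\bar s/s_0$ can be made as large as needed through $c_2$.

**The gradient step.** Assumption 3.2 gives $\|g\|^2\le\beta\langle v,g\rangle$, $\langle v,g\rangle\ge\alpha\|v\|^2$ and $\|g\|\le\beta\|v\|$. Expanding the square,
$$\|a\|^2\le(1-8\rho)\|v\|^2+\frac2\beta\sum_{j\notin\mathcal C}v_jg_j .$$
If $N=1$, the sum is empty. Otherwise $w\ge\bar s/2$. Only indices in $U=S(\theta)\setminus S(\hat\theta)$ contribute, and $v_j=\theta_j$ on $U$.

Lemma 5.4 and the inequality $z\le\sqrt z$ on $[0,1]$ give
$$|g_j|\,\mathbb P(j\notin\mathcal C)\le C\big(\sqrt{N/n}+\|g\|/\sqrt w\big).$$
For $j\notin W$, (1) gives $\sqrt{N/n}\le C|\theta_j|/\sqrt{C_1}$. We use these bounds on $U\setminus W$, and Cauchy–Schwarz on $U\cap W$. Since $\|\theta_U\|\le\|v\|$ and $|U|\le s_0$,
$$\frac2\beta\,\mathbb E\sum_{j\notin\mathcal C}v_jg_j\le2\|\theta_W\|\|v\|+C\Big(\frac1{\sqrt{C_1}}+\sqrt{\frac{s_0}w}\Big)\|v\|^2 .$$
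The constant $C$ here does not depend on $C_1$ or $c_2$. Choose these two large enough that the last term is at most $2\rho\|v\|^2$. Also, $2\|\theta_W\|\|v\|\le2\rho\|v\|^2+\|\theta_W\|^2/(2\rho)$. We obtain
$$\mathbb E\|a\|^2\le(1-4\rho)\|v\|^2+C\|\theta_W\|^2. \tag{8}$$

**Thresholding.** Fix $\kappa\in(0,1)$ with
$$(1+\kappa)^3(1-\kappa)^{-2}(1-4\rho)\le1-2\rho .$$
The samples of Step 3 are independent of $\mathcal C$. By the sub-exponential bound and (7), $\mathbb E\zeta_j^4\le C/n^2$. Since $n\ge\log d$, Bernstein's inequality gives $\mathbb P(|\zeta_j|>\kappa\lambda)\le d^{-2}$ when $c_1$ is large.

Let $\zeta_j'=\zeta_j$ if $j\in S(\theta)$ or $|\zeta_j|>\kappa\lambda$, and let $\zeta_j'=0$ otherwise. By Cauchy–Schwarz,
$$\mathbb E\|\zeta'\|^2\le Cs_0/n+d\cdot C/(dn)\le Cs_0/n .$$

Enlarge $C_1$ so that $\lambda\le\kappa|\theta_j|$ for all $j\notin W$. Let $\theta'$ be the output of Step 4. We claim that
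$$|\theta_j'-\theta_j|\le\frac{|a_j|+|\zeta_j'|}{1-\kappa}+|\theta_j|\mathbf 1\{j\in W\}. \tag{9}$$
There are four cases.

- If $j$ is kept and $\zeta_j'=\zeta_j$, the error is $|a_j+\zeta_j|$.
- If $j$ is kept and $\zeta'_j\ne\zeta_j$, then $\theta_j=0$ and $|\zeta_j|\le\kappa\lambda\le\kappa|a_j+\zeta_j|$. The error is at most $|a_j|/(1-\kappa)$.
- If $j$ is dropped and $j\in W$, the error is $|\theta_j|$.
- If $j$ is dropped and $j\notin W$, then $\zeta'_j=\zeta_j$ and $|\theta_j|\le|a_j+\zeta_j|+\lambda\le|a_j+\zeta_j|+\kappa|\theta_j|$.

In each case (9) holds.

**Storage.** Suppose that $\theta'$ has more than $\bar s$ non-zero entries, and let $z$ be the $\bar s$-th largest size. At least $\bar s-s_0$ retained entries lie outside $S(\theta)$, so $(\bar s-s_0)z^2\le\|\theta'-\theta\|^2$. Deleting entries outside $S(\theta)$ does not increase the error. The deleted entries inside $S(\theta)$ have norm at most $\sqrt{s_0}\,z$. The error thus grows by a factor of at most
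$$1+\sqrt{s_0/(\bar s-s_0)}\le1+\kappa .$$
Projection does not increase the error, and rounding adds at most $1/n$. With (9),
$$\|\hat\theta^+-\theta\|\le\frac{1+\kappa}{1-\kappa}\|a\|+C\big(\|\zeta'\|+\|\theta_W\|+1/n\big).$$
Square this using $(x+y)^2\le(1+\kappa)x^2+(1+1/\kappa)y^2$, take expectations, and apply (8). ∎

### C.3 Proof of Lemma 5.6

**A standard inequality.** Let $Z$ be $\nu$-sub-Gaussian and independent of $Y$, and let $H$ be a vector-valued function of $(M,Y)$. Apply the Donsker–Varadhan inequality to the law of $Z$ given $(M,Y)$, and average. For every real $z$,
$$z\,\mathbb E\langle H,Z\rangle\le I(Z;M\mid Y)+\tfrac12z^2\nu\,\mathbb E\|H\|^2 .$$
Optimizing over $z$, as in Russo and Zou (2015), gives
$$(\mathbb E\langle H,Z\rangle)^2\le2\nu\,I(Z;M\mid Y)\,\mathbb E\|H\|^2. \tag{10}$$
If $M$ takes at most $e^B$ values, the choice $H=\mathbb E[Z\mid M]$ with constant $Y$ yields
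$$\mathbb E\|\mathbb E[Z\mid M]\|^2\le2\nu B. \tag{11}$$

**Choice of a time.** Write $Z_{1:t}=Z_1+\dots+Z_t$, and define
$$U_t=\mathbb E[Z_{1:t}\mid M_t],\qquad F_t=\mathbb E\|U_t\|^2,\qquad V_t=\sum_{i\le t}\nu_i,\qquad\mu=\frac{2B}{(1-\kappa)\log y}.$$
Let $\tau\in\{0,\dots,m\}$ maximize $F_t-\mu V_t$. This time is deterministic. For $1\le t\le\tau$, set
$$a_t=\mathbb E\langle U_\tau,Z_t\rangle,\qquad I_t=I(Z_t;M_\tau\mid M_{t-1}),\qquad Y_t=\sum_{i=t}^\tau(2a_i-\mu\nu_i),$$
and put $Y_{\tau+1}=0$. Since $\sum_ta_t=\mathbb E\langle U_\tau,Z_{1:\tau}\rangle=F_\tau$,
$$Y_1=2F_\tau-\mu V_\tau\ge F_m-\mu V_m. \tag{12}$$
It remains to bound $Y_1$ from above.

**Two uses of the streaming structure.** Given $M_{t-1}$, the pair $(O_t,M_\tau)$ is independent of $O_1,\dots,O_{t-1}$. First, this gives $I_t\le I(O_t;M_\tau\mid O_1,\dots,O_{t-1})$. By the chain rule,
$$\sum_{t\le\tau}I_t\le B. \tag{13}$$
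Second, it gives
$$\mathbb E\langle U_\tau,U_{t-1}\rangle=\mathbb E\langle U_\tau,Z_{1:t-1}\rangle=F_\tau-\sum_{i=t}^\tau a_i .$$
Hence, by the choice of $\tau$,
$$0\le\mathbb E\|U_\tau-U_{t-1}\|^2=2\sum_{i=t}^\tau a_i-(F_\tau-F_{t-1})\le Y_t .$$
The vector $Z_t$ is centered and independent of $M_{t-1}$, so $a_t=\mathbb E\langle U_\tau-U_{t-1},Z_t\rangle$. Now (10) gives
$$a_t^2\le2\nu_tI_tY_t. \tag{14}$$

**Descent of $Y_t$.** From (14) and $2a-z\le a^2/z$ for $z>0$,
$$Y_t-Y_{t+1}=2a_t-\mu\nu_t\le\frac{a_t^2}{\mu\nu_t}\le\frac{2I_t}\mu Y_t .$$
Put $y_0=8B\max_t\nu_t/\kappa^2$. If $Y_t\ge y_0$, then (13) and (14) also give $Y_t-Y_{t+1}\le2|a_t|\le\kappa Y_t$. For such $t$,
$$\log\frac{Y_t}{Y_{t+1}}\le\frac{Y_t-Y_{t+1}}{Y_{t+1}}\le\frac{2I_t}{(1-\kappa)\mu}=\frac{I_t}B\log y .$$
Sum over all $t$ before the first index at which $Y_t<y_0$. Such an index exists because $Y_{\tau+1}=0$. By (13), $Y_1\le y_0y$. With (12), this gives $F_m\le\mu V_m+y_0y$, which is the claim. ∎

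### C.4 Proof of Lemma 5.7

Generate a reward for every arm, with independent noises. The algorithm reads only the reward of the arm it selects, so the law of its states is unchanged.

Let $X$ have the law of one context entry. Define a reference experiment in which the rewards are $\langle A_{i,k},\theta\rangle+\eta_{i,k}$. Here the $\eta_{i,k}$ are i.i.d., independent of all contexts, and distributed as $\varepsilon+\delta X$, with $\varepsilon\sim\mathcal N(0,\sigma^2)$ independent of $X$. Let $Q$ be the law of $M_t$ in this experiment. All expectations below refer to it.

**The likelihood ratio on a window.** Consider $m$ consecutive rounds and fix the initial state. Let $M$ be the final state. For $j\notin S(\theta)$, the likelihood ratio of the window under $\theta+\delta e_j$ is
$$L_j=\prod_{i,k}\frac{f(\eta_{i,k},A_{i,k,j})}{\bar f(\eta_{i,k})},$$
where
$$f(\eta,z)=\exp\Big(\frac{\delta\eta z}{\sigma^2}-\frac{\delta^2z^2}{2\sigma^2}\Big),\qquad\bar f(\eta)=\mathbb E_Xf(\eta,X).$$
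Jensen's inequality and sub-Gaussianity give
$$-\delta^2/(2\sigma^2)\le\log\bar f(\eta)\le C\delta^2\eta^2. \tag{15}$$

Let $\mathcal G$ be generated by the $\eta_{i,k}$ and by the context entries indexed by $S(\theta)$. All rewards are $\mathcal G$-measurable. Given $\mathcal G$, the other entries remain i.i.d., and $\mathbb E[L_j\mid\mathcal G]=1$. Write
$$L_j-1=\frac\delta{\sigma^2}\Xi_j+H_j,\qquad\Xi_j=\sum_{i,k}\eta_{i,k}A_{i,k,j}.$$
Given $\mathcal G$, the remainders $H_j$ are centered and independent across $j$.

**The linear term.** Given $\mathcal G$, the vectors $Z_i=(\sum_k\eta_{i,k}A_{i,k,j})_{j\notin S(\theta)}$ are independent and $\nu_i$-sub-Gaussian, with $\nu_i=C\sum_k\eta_{i,k}^2$. Each state is a function of the previous state and of the current entries outside $S(\theta)$. Lemma 5.6 therefore applies conditionally.

Take $y=\sqrt m$ and $\kappa=1/2$. Since $\mathbb E\sum_i\nu_i\le Cm$ and $\mathbb E\max_i\nu_i\le C\log m$,
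$$\sum_j\mathbb E\big(\mathbb E[\Xi_j\mid M,\mathcal G]\big)^2\le\frac{Cbm}{\log m}. \tag{16}$$

**The remainder.** Let $E_j$ be the event that all $|\eta_{i,k}|$ and $|A_{i,k,j}|$ in the window are at most $m$. Then $\mathbb P(E_j^c)\le Ce^{-cm^2}$. On $E_j$, using (15),
$$|\delta\Xi_j|\le K\delta m^3,\qquad|\log L_j-\delta\Xi_j/\sigma^2|\le C\delta^2m^3 .$$
Expanding the exponential shows that $|H_j|\le C\delta^2m^6\le C\delta^{3/2}$ on $E_j$.

For small $\delta$, (15) bounds the fourth moment of each factor of $L_j$ by
$$e^{C\delta^2}\,\mathbb Ee^{4\delta\eta X/\sigma^2}\le e^{C\delta^2}\,\mathbb Ee^{C\delta^2\eta^2}\le e^{C'\delta^2},$$
where $X$ and $\eta$ are independent. Hence $\mathbb EL_j^4\le C$ and $\mathbb EH_j^4\le C$.

Split $H_j=H_j'+H_j''$, where
$$H_j'=H_j\mathbf 1_{E_j}-\mathbb E[H_j\mathbf 1_{E_j}\mid\mathcal G].$$
Given $\mathcal G$, the $H_j'$ are independent, centered and bounded by $C\delta^{3/2}$. By Hoeffding's lemma and (11),
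$$\sum_j\mathbb E\big(\mathbb E[H_j'\mid M,\mathcal G]\big)^2\le C\delta^3b .$$
The variable $H_j''$ is the conditionally centered version of $H_j\mathbf 1_{E_j^c}$. By Cauchy–Schwarz, $\mathbb E(H_j'')^2\le Ce^{-cm^2}$.

Combine these bounds with (16), and remove $\mathcal G$ by Jensen's inequality. Uniformly in the initial state,
$$\sum_{j\notin S(\theta)}\mathbb E\big(\mathbb E[L_j\mid M]-1\big)^2\le C\Big(\frac{\delta^2bm}{\log m}+de^{-cm^2}\Big). \tag{17}$$

**Joining the windows.** Freeze the state after round $t$, and observe it at the ends of $\lceil t/m\rceil$ windows. These states form a Markov chain in each experiment. For fixed $j$, the likelihood ratio of the chain is $\Pi=\prod_l(1+u_l)$, where $1+u_l$ is the ratio of the transition probabilities in window $l$. The $u_l$ are martingale differences in the reference experiment.

Put $x_j=\mathbb E\sum_lu_l^2$. By (17), $d^{-1}\sum_jx_j\le x$.

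If $\sum_lu_l^2\le1/4$, then $\log\Pi\ge\sum_lu_l-\sum_lu_l^2$. Otherwise, $(1-\Pi)_+\le1\le4\sum_lu_l^2$. In both cases,
$$(1-\Pi)_+\le\Big|\sum_lu_l\Big|+4\sum_lu_l^2 .$$
Therefore $\mathrm{TV}(P_j,Q)\le\mathbb E(1-\Pi)_+\le\sqrt{x_j}+4x_j$. Average over $j$ and apply Cauchy–Schwarz. ∎

### C.5 Proof of Lemma 5.8

Let $\hat J$ index the $s_0-1$ largest entries among $\hat\theta_2,\dots,\hat\theta_d$. Pair each $j\in J\setminus\hat J$ with a distinct $j'\in\hat J\setminus J$. Since $\hat\theta_{j'}\ge\hat\theta_j$, the pair contributes
$$(\delta-\hat\theta_j)^2+\hat\theta_{j'}^2\ge\delta^2/2$$
to the squared error. It thus suffices to show that a uniform element $j$ of $J$ lies in $\hat J$ with probability at most $1/2$.

Condition on $J'=J\setminus\{j\}$, and put $\theta^0=ae_1+\delta\sum_{i\in J'}e_i$. Then $j$ is uniform over $d-s_0+1$ indices, and $(d-s_0+1)/(s_0-1)\ge\sqrt d$.

**Case 1: $\Lambda\log(1/\delta)\le\log d$.** Here $t\delta^2\le2c_3\log d$. Even with all rewards revealed, the Kullback–Leibler divergence of the data under $\theta^0+\delta e_j$ from the data under $\theta^0$ is $Kt\delta^2/(2\sigma^2)$. This bounds the mutual information between $j$ and the data. Fano's inequality for lists gives
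$$\mathbb P(j\in\hat J\mid J')\le\frac{Kt\delta^2/(2\sigma^2)+\log2}{\log\sqrt d}\le\frac12$$
for $d\ge256$ and small $c_3$.

**Case 2: $\Lambda\log(1/\delta)>\log d$.** Here $t\delta^2\le2c_3\Lambda\log(1/\delta)$. Apply Lemma 5.7 at $\theta^0$. For small $c_3$, the hypothesis on $\delta$ gives
$$\log m\ge\tfrac1{13}\log(1/\delta),\qquad\Lambda\le e^m,\qquad t\le\Lambda\delta^{-3}\le e^m(m+1)^{36}.$$
Consequently,
$$x\le C\big(c_3+m\delta^2+(m+1)^{36}e^{m-cm^2}\big).$$
This tends to zero as $c_3\to0$, uniformly over the admissible $\delta$, because then $m\to\infty$.

The law $Q$ does not depend on $j$, so $\sum_jQ(j\in\hat J)\le s_0-1$. For small $c_3$, it follows that
$$\mathbb P(j\in\hat J\mid J')\le\frac{s_0-1+d(\sqrt x+4x)}{d-s_0+1}\le\frac1{\sqrt d}+2(\sqrt x+4x)\le\frac12 .$$
This completes the proof. ∎

### C.6 Proof of Lemma 5.9

Fix the state $M_{t-1}$, and let $\phi$ be the mean of the selected arm over the draw of $\mathcal A_t$. This vector does not otherwise depend on $\theta$. Define
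$$\psi(v)=\mathbb E\max_k\langle A_k,v\rangle,\qquad\mathrm{reg}(v)=\psi(v)-\langle\phi,v\rangle\ge0 .$$
The conditional expected regret of round $t$ is $\mathrm{reg}(\theta)$.

Let $u=u_t$ minimize $\mathrm{reg}$ on the unit sphere. Given a unit vector $v$, choose a unit vector $z$ with $u+v=\|u+v\|z$. Then
$$\langle\phi,u+v\rangle\le\psi(u+v)=\mathbb E\langle A(z),u+v\rangle .$$
By Lemma 3.4,
$$2\,\mathrm{reg}(v)\ge\mathrm{reg}(u)+\mathrm{reg}(v)\ge\Delta(u,z)+\Delta(v,z)\ge c\big(\|u-z\|^2+\|v-z\|^2\big)\ge\frac c2\|u-v\|^2 .$$
Take $v=\theta/\|\theta\|$ and use $\mathrm{reg}(\theta)=\|\theta\|\,\mathrm{reg}(v)$. ∎
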